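# Optimal Experimental Design for Non-Additive Multi-Fidelity Simulations: Fixed, Randomized, and Sequential Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-additive multi-fidelity emulators use the output of a cheap simulator as an input when predicting an expensive one. They are most attractive when the simulators have low smoothness $s$ while the link between them has high smoothness $r$. We determine how much of this advantage a design can realize with $n$ expensive runs in $d$ input dimensions.

(i) With fixed run locations, the minimax error has the single-fidelity order $n^{-s/d}$, even if cheap runs are unlimited. Randomization improves the $L_q$ exponent to $\min\{r/d,\,s/d+1/q\}$, and sequential design improves it to $r/d$.

(ii) These rates are cases of one formula, with matching upper and lower bounds, for any number of follow-up runs. After a fixed design, order $n^{(r-s)/(r-1)}$ follow-up runs are necessary and sufficient for the full gain.

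(iii) For isotropic Matérn kernels, maximum-variance sampling is optimal up to a constant for every continuous cheap simulator.

(iv) Under the model's own Gaussian process prior, space-filling designs are optimal in order when $s>1$. When $s<1$, every design chosen in advance loses a power of $n$ in uniform accuracy.

*Keywords*: Surrogate Model, Active Learning, Gaussian Process, Minimax Rate, Space-Filling Design

## 1 Introduction

Many computer codes can be run at several precisions, for instance by changing a mesh size. Accurate runs are costly, so an emulator is trained on many coarse runs and a few fine ones. The experimenter must decide where to place the fine runs, and whether to look at the coarse outputs before placing them.

For additive models (Kennedy and O'Hagan, 2000; Tuo et al., 2014), this problem is well studied. Error bounds and budget allocations are given by Ehara and Guillas (2023), Sung et al. (2024), Chen and Tuo (2024), and Salatovic et al. (2026). With known autoregressive coefficients, prediction is a linear problem over a convex symmetric class. Among deterministic methods, sequential design then reduces the worst-case error by at most a factor of two (Novak, 1996).

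Non-additive models write each level as an unknown function of the input and of the preceding level's output (Perdikaris et al., 2017; Heo and Sung, 2025). Sequential designs perform well in experiments with these models and with the related linked emulators (Ming and Guillas, 2021; Heo and Sung, 2025). The closest theory is that of Heo et al. (2025), who introduced the Diffusion Non-Additive (DNA) model. They observed that the link is interpolated on the *graph* of the cheaper simulator. From this they derived error and cost bounds, and recommended space-filling designs chosen in advance.

It has remained unclear whether such designs allow a smooth link to compensate for a rough simulator. Standard interpolation bounds require a domain with a cone condition (Wendland, 2004) or a smooth manifold (Fuselier and Wright, 2012), and a rough graph is neither. Results for deep Gaussian processes (Osborne and Teckentrup, 2023) and for noisy regression on low-dimensional sets (Tang et al., 2024) do not address the choice between planned and sequential runs. We know of no earlier lower bounds that separate these designs for non-additive emulators.

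In this paper, we determine the optimal rates for fixed, randomized, and sequential designs. Table 1 summarizes them. The contributions are:

(i) a minimax formula in the numbers of cheap, planned, and follow-up runs, with the resulting cost complexity;

(ii) a sampling inequality on graphs, which replaces a fill-distance bound that is false under Lipschitz assumptions alone;

(iii) optimality of maximum-variance sampling for each individual cheap simulator;

(iv) the order of the Bayes risk of the two-level model when $s>1$, and a polynomial advantage for sequential design under the prior when $s<1$.

**Table 1.** *The exponent $a$ in the optimal error $n^{-a}$ when cheap runs are unlimited.*

| Expensive runs | Worst case, $s\ge1$, $L_q$ error | Prior, $s>1$, RMSE | Prior, $s<1$, largest posterior s.d. |
|---|---|---|---|
| Fixed | $s/d$ | $r/d$ | $rs/d$ |
| Randomized | $\min\{r/d,\ s/d+1/q\}$ | $r/d$ | $rs/d$ |
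| Sequential | $r/d$ | $r/d$ | $r/(d+1-s)$ |

Section 2 describes the model and the design strategies. Section 3 gives the minimax theory and an optimal construction. Section 4 treats maximum-variance designs, Section 5 treats random simulators, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2 Non-Additive Model and Design Strategies

### 2.1 Problem Setup

Let $\Omega=[0,1]^d$, and let $f_l(x)=f(t_l,x)$ be the deterministic output at tuning parameter $t_l$, where $t_1>t_2>\cdots>0$. The DNA model is
$$f_l(x)=g_l(x,f_{l-1}(x)),\qquad g_l=W(t_l,\cdot,\cdot),\qquad l=2,\dots,L.$$
Put $G_1(x,y)=y$ and $G_l(x,y)=g_l(x,G_{l-1}(x,y))$, so that $f_l(x)=G_l(x,f_1(x))$.

For $a>0$, let $k=\lceil a\rceil-1$. For a function on $\Omega$ or $\Omega\times\mathbb R$, the seminorm $|g|_a$ is the maximum of the supremum norms of its partial derivatives of orders $1,\dots,k$ and the $(a-k)$-Hölder constants of those of order $k$. In particular, $|g|_1$ is the Lipschitz constant.

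**Assumption 1 (Cheap simulator).** $|f_1|_s\le1$, where $s\ge1$.

**Assumption 2 (Smooth links).** $|g_l|_r\le B$ and $|G_l|_r\le B$ for all $l\ge2$, where $r>s$ and $B\ge2$.

For fixed $L$, the bound on $g_l$ implies one on $G_l$. We assume both so that our constants are independent of $L$.

Throughout, $c$ and $C$ are positive constants. They may depend on $d,s,r,q,B$, the kernels, and other constants declared fixed, but not on the budgets or the particular simulator. The symbol $\asymp$ denotes equality up to such constants. A design of at most $n$ points is *space-filling* if its fill distance is at most $c_\Omega n^{-1/d}$, with $c_\Omega$ fixed.

### 2.2 Predictors

For nested designs $\mathcal X_L\subseteq\cdots\subseteq\mathcal X_1$, consider the recursive predictor
$$\hat f_l(x)=\mu_l(x,\hat f_{l-1}(x)),\qquad l=2,\dots,L.$$
We call it *regular* if each $\mu_l$ agrees with $g_l$ at the points $(x,f_{l-1}(x))$, $x\in\mathcal X_l$, and satisfies $|\mu_l|_r\le B'$ for a fixed $B'$. Interpolants of nearly minimal seminorm are regular under Assumption 2.

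Gaussian process (GP) predictors are covered by the following condition, in which $\mathcal N_K$ is the reproducing kernel Hilbert space (RKHS) of $K$.

**Assumption 3 (Kernel).** The kernel $K$ on $\Omega\times\mathbb R$ satisfies $K(z,z)\le1$ and $|g|_r\le C_K\|g\|_{\mathcal N_K}$, where $r>1$.

This holds for isotropic and product Matérn kernels of non-integer smoothness $r$, and for the squared exponential kernel with any $r$. Suppose that $W$ lies in the RKHS of the joint DNA kernel, and that the slices of this kernel at fixed $t$ satisfy Assumption 3. Interpolation and restriction do not increase RKHS norms, so the DNA posterior means give a regular predictor. All GPs below are centered and have fixed hyperparameters.

### 2.3 Design Strategies

A strategy with budget $(N,n,m)$ makes at most:

- $N$ *cheap runs* at levels below $L$, chosen in any manner;
- $n$ *planned runs* at level $L$, whose locations do not depend on any output;
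- $m$ *follow-up runs* at level $L$, whose locations may depend on everything observed so far.

It then returns an arbitrary predictor $\hat f_L$. The plan is *fixed* if the planned locations are deterministic. It is *randomized* if they may follow any distribution, as with Latin hypercube samples. The remaining choices may be randomized in both cases. For $1\le q\le\infty$, let $\mathcal R^{\rm fix}$ and $\mathcal R^{\rm ran}$ be the corresponding values of
$$\inf_{\text{strategies}}\ \sup_{\text{simulators}}\ \mathbb E\|f_L-\hat f_L\|_{L_q(\Omega)},$$
where the supremum is taken under Assumptions 1 and 2.

## 3 Minimax Error and Experimental Design

### 3.1 Interpolation on the Graph of the Cheap Simulator

The information left undetermined by a design $\mathcal X$ is measured by
$$P(x;\mathcal X)=\sup\big\{|g(x,f_1(x))|:\ |g|_r\le1,\ \ g(x',f_1(x'))=0\text{ for all }x'\in\mathcal X\big\}.$$

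**Lemma 1.** *Under Assumption 2, every regular predictor satisfies*
$$|f_L(x)-\hat f_L(x)|\le C_L\big\{P(x;\mathcal X_L)+|f_1(x)-\hat f_1(x)|\big\}.$$
*If the model is fitted to the two levels $(f_1,f_L)$, whose link is $G_L$, the constant is independent of $L$.*

A space-filling design also fills the graph of a Lipschitz function. On this basis, Heo et al. (2025, Lemma 1 and Corollary 1) state a levelwise error bound of order $n^{-r/d}$. That order is correct if $f_1$ is as smooth as the link, but single-fidelity interpolation then attains it too. Under a Lipschitz assumption alone the bound fails, even with a constant depending on $f_1$.

**Remark 1.** Take $d=2$ and the Lipschitz simulator $f_1(x)=(e^{-1/x_1}-|x_2-\frac12|)_+$. Use the $n=k^2$ cell centers of a square grid with $k$ even, and put $H=1/\log(2k)$. Then $f_1$ vanishes at every design point with $x_1\le H$.

Fix $\theta\in(0,1)$ and let $g(x,y)=y\,\chi(x_1/H)\zeta(x_2,y)$. Here $\chi\in C_c^\infty(-1,1)$ has $\chi(\theta)=1$, and $\zeta\in C_c^\infty(\mathbb R^2)$ equals one on $[0,1]^2$. All observed values of $g$ are zero, and its norm in any Matérn RKHS is at most $C(\log n)^C$. Yet $g=(2k)^{-1/\theta}$ on the graph above $(\theta H,\frac12)$. The worst error over the RKHS unit ball is therefore at least $n^{-1/2-o(1)}$, whatever the Matérn smoothness.

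A design must also reveal how the link responds to the irregularities of $f_1$. To express this, let $\mathcal X_0=\{x_j\}$ have fill distance at most $h\le h_0$, where $h_0$ is a sufficiently small constant. By Wendland (2004, Theorem 3.14), there are weights $u_j(x)$ that reproduce polynomials of degree less than $r$, satisfy $\sum_j|u_j(x)|\le C$, and vanish unless $\|x-x_j\|\le Ch$. Taylor's theorem gives
$$\Delta_x\varphi:=\varphi(x)-\sum_ju_j(x)\varphi(x_j),\qquad |\Delta_x\varphi|\le Ch^a|\varphi|_a\quad(0<a\le r).\tag{1}$$

Let $\Pi$ be the space of polynomials in $(x,y)$ of degree less than $r$, and let $M=\dim\Pi$. For a given $f$, define a linear functional on $\Pi$ by $\lambda_x(\pi)=\Delta_x[\pi(\cdot,f(\cdot))]$.

A *spanning subset* of $A\subseteq\Omega$ is a set $S\subseteq A$ whose functionals form a basis of $\operatorname{span}\{\lambda_x:x\in A\}$, with absolute determinant at least half the supremum over all such bases. It is an approximately D-optimal design with at most $M$ points.

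**Proposition 1 (Sampling inequality on graphs).** *Let $1\le s<r$ and $|f|_s\le B'$. Let $A$ lie in a cube of side $H$ in $\Omega$, and let $S$ be a spanning subset of $A$. For every $g$,*
$$\sup_{x\in A}|g(x,f(x))|\le C\max_{x\in\mathcal X_0\cup S}|g(x,f(x))|+C\,(h^r+H^{r-1}h^s)\,|g|_r.$$

### 3.2 Minimax Error

Write $\bar m=\max\{m,1\}$. The following theorem is our main result.

**Theorem 1.** *Let $1\le s<r$, $1\le q\le\infty$, $n\ge1$, $0\le m\le n$, and $N\ge4n$. Uniformly in $L\ge2$,*
$$\mathcal R^{\rm fix}\asymp N^{-s/d}+n^{-r/d}+n^{-s/d}\,\bar m^{-(r-1)/d},$$
$$\mathcal R^{\rm ran}\asymp N^{-s/d}+n^{-r/d}+n^{-s/d}\,\bar m^{-(r-1)/d}\left(\frac{\bar m}{n}\right)^{1/q}.$$
*In the single boundary case $s=1$, $r=1+d/q$, the upper bound for $\mathcal R^{\rm ran}$ carries an additional factor $(\log 2n)^{1/q}$. The last two terms of each formula remain lower bounds when $f_1,\dots,f_{L-1}$ are known everywhere.*

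The first term is the error in learning the cheap simulator, and the second is the error in learning the link. The third is the price of committing to run locations in advance. With a fixed plan and $m=0$, the risk has order $n^{-s/d}$. Interpolating the expensive runs alone attains this order, so no number of cheap runs improves the rate.

Randomization raises the exponent by $1/q$, until it reaches $r/d$. This differs from ordinary Sobolev approximation, where the notable fact is that random points can match the best deterministic ones (Krieg and Sonnleitner, 2024).

Suppose now that $N\ge n^{r/s}$. After a fixed plan, the rate $n^{-r/d}$ is attainable exactly when $\bar m$ has order at least $n^{(r-s)/(r-1)}$. After a randomized plan with $r>s+d/q$, the threshold is $n^{(r-s-d/q)/(r-1-d/q)}$. Both thresholds are a vanishing fraction of $n$ when $s>1$, and a constant fraction when $s=1$.

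### 3.3 Cost Complexity

We next consider the exact solution $f(0,\cdot)$. Here a fixed or randomized design is one in which all runs are planned.

**Corollary 1.** *Let $t_l=T^{-l}$ with $T>1$, and let a run at level $l$ cost $t_l^{-\gamma}$ with $\gamma>0$. Consider simulators satisfying Assumptions 1 and 2 and $\|f_l-f(0,\cdot)\|_q\le t_l$ for all $l$. As $\epsilon\to0$, the least budget that guarantees expected $L_q$ error at most $\epsilon$ for $f(0,\cdot)$ has order*
$$\begin{cases}\epsilon^{-\gamma-d/s}&\text{for fixed designs},\\ \epsilon^{-d/s}+\epsilon^{-\gamma-d/\min\{r,\,s+d/q\}}&\text{for randomized designs},\\ \epsilon^{-d/s}+\epsilon^{-\gamma-d/r}&\text{for sequential designs}.\end{cases}$$
*The second line holds up to a logarithmic factor in the boundary case of Theorem 1.*

The first line has the form of the cost bound in Heo et al. (2025), with the smoothness of the simulator in the exponent. It is also the cost of single-fidelity emulation. Sequential design is cheaper by a power of $\epsilon$. If $\gamma\le d/s-d/r$, emulating the exact solution costs no more, in order, than emulating the cheapest code.

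The separation extends to models with a different smoothness at each level, such as those obtained by giving each level its own kernel.

**Corollary 2.** *Fix $L$ and take $q=\infty$. Replace Assumptions 1 and 2 by $|f_1|_{r_1}\le1$ and $|g_l|_{r_l}\le B$, where $r_1\ge1$ and $r_2,\dots,r_L>1$. Allow $n_l\ge1$ runs at level $l$, with $n_{l-1}\ge2n_l$. The minimax error for $f_L$ has order $n_L^{-\min_l r_l/d}$ for fixed or randomized designs, and order $\sum_l n_l^{-r_l/d}$ for sequential designs.*

### 3.4 Experimental Design Construction

The upper bounds in Theorem 1 are attained with two batches of runs.

- **Step 1:** Run level 1 on a space-filling design of at most $N/2$ points. Fit an interpolant $\hat f_1$ with $|\hat f_1|_s\le B'$.
- **Step 2:** Choose a space-filling design $\mathcal X_0$ of at most $n/2$ points. For a randomized plan, add $\lfloor n/2\rfloor$ independent uniform points.
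- **Step 3:** If $m\ge M$, divide $\Omega$ into $k_0^d$ equal cubes, where $k_0=\lfloor(m/M)^{1/d}\rfloor$. Select a spanning subset of each cube, computed from $\hat f_1$.
- **Step 4:** Run levels 1 and $L$ at the points from Steps 2 and 3, and fit a regular two-level predictor.

The follow-up locations depend only on cheap outputs. All expensive runs can therefore be made in parallel.

## 4 Maximum-Variance Designs

A more familiar rule samples where the posterior variance is largest. Model the link from $f_1$ to $f_L$ by a GP with kernel $K$, and let $\sigma_i(x,y)$ be its posterior standard deviation after $i$ sequential runs. Given a continuous estimate $\hat f_1$, choose
$$x_i\in\arg\max_{x\in\Omega}\ \sigma_{i-1}(x,\hat f_1(x)),$$
and run both levels at $x_i$.

Put $\delta=\|f_1-\hat f_1\|_\infty$ and $e_i=\max_x\sigma_i(x,f_1(x))$. Thus $e_i$ is the worst interpolation error on the graph over the RKHS unit ball. Let $\mathcal C(\rho)$ be the least number of closed balls of radius $\rho$, centered on the graph of $f_1$, that cover this graph.

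**Theorem 2.** *Suppose Assumption 3 holds.*

*(a) For every continuous $f_1$ and every $\epsilon\in(0,1]$ with $\epsilon\ge4C_K\delta$, the rule reaches $e_i\le\epsilon$ within $C\,\mathcal C(\epsilon^{1/r})$ runs. Conversely, let $K$ be isotropic Matérn with non-integer smoothness $r$, and let $\epsilon\le c$. Any design whose posterior standard deviation is at most $\epsilon$ on the graph has at least $c\,\mathcal C(\epsilon^{1/r})$ points. The constants do not depend on $f_1$.*

*(b) Suppose also that Assumption 1 holds with $s<r$, and that the rule starts from a design with fill distance at most $h\le h_0$. Then*
$$e_m\le C\big(\delta+h^r+h^s\,\bar m^{-(r-1)/d}\big).$$

By part (a), the number of expensive runs needed for a given cheap simulator is determined by the covering numbers of its graph. Part (b) reproduces the first rate of Theorem 1 without using the value of $s$. Earlier rates for this greedy rule are due to Santin and Haasdonk (2017), and to Wenzel et al. (2024) on non-Lipschitz domains. Our proof localizes the determinant argument of DeVore et al. (2013).

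## 5 Designs under the Gaussian Process Prior

The lower bounds in Section 3 use simulators whose irregularities avoid the design. A GP sample path is irregular everywhere. This turns out to make a space-filling design informative about the link.

**Proposition 2.** *Let $f_1$ be an isotropic Matérn GP of non-integer smoothness $s>0$, and let $r>1$. There is a constant $b$ with the following property. If a finite deterministic design $\mathcal X$ has fill distance at most $h$, then for every $\kappa\ge1$ and every cube $Q\subseteq\Omega$ of side $\min\{\kappa h,1\}$,*
$$\Pr\Big\{\sup_{x\in Q}P(x;\mathcal X)>C\kappa^b\,h^{r\min\{s,1\}}\Big\}\le Ce^{-\kappa}.$$
*Consequently, along any given sequence of space-filling designs, almost surely,*
$$\sup_{x\in\Omega}P(x;\mathcal X)=O\big(n^{-r\min\{s,1\}/d}(\log n)^b\big).$$

For $s>1$, this restores the levelwise rate of Heo et al. (2025) for almost every cheap simulator, up to a logarithmic factor. In mean square no logarithm is needed.

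**Theorem 3.** *Let $L=2$. Let $f_1$ and $g_2$ be independent isotropic Matérn GPs with unit variance and non-integer smoothness $s>0$ and $r>\max\{s,1\}$, respectively.*

*(a) Let $s>1$ and $1\le n\le N$. With nested space-filling designs of sizes $N$ and $n$, the recursive GP predictor satisfies*
$$\big(\mathbb E\|f_2-\hat f_2\|_2^2\big)^{1/2}\asymp N^{-s/d}+n^{-r/d}.$$
*No sequential strategy with these budgets, whatever its predictor, has Bayes error of smaller order.*

*(b) Let $s<1$, and let $e$ be the largest posterior standard deviation of $g_2$ on the graph of $f_1$. Every design of $n\ge3$ points chosen independently of $f_1$ satisfies*
$$\Pr\big\{e\ge c\,n^{-rs/d}(\log n)^{-r/2}\big\}\ge c.$$
*Almost surely, space-filling designs give $e=O(n^{-rs/d}(\log n)^b)$, while the maximum-variance rule with $\hat f_1=f_1$ gives $e=n^{-r/(d+1-s)+o(1)}$.*

Since $d-s(d+1-s)=(1-s)(d-s)>0$, the sequential exponent in part (b) is strictly larger. The proof shows that a planned design misses the highest peak of a rough simulator, where the link must then be extrapolated.

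## 6 Conclusion and Discussion

In a non-additive model, the value of a cheap simulator depends on how the expensive runs are placed. Fixed designs guarantee only the single-fidelity rate. Randomization adds at most $1/q$ to the exponent, and one look at the cheap outputs recovers the smoothness of the link. Space-filling designs remain optimal on average under a Matérn prior with $s>1$. A space-filling start followed by maximum-variance runs is therefore supported by both analyses.

Several questions remain. We have not determined whether the logarithm in the boundary case of Theorem 1 is necessary, or the mean-square rate of planned designs when $s<1$. Corollary 1 uses only a bias bound in $t$, so additional smoothness in the tuning parameter could lower all three costs. Finally, our constants grow with $d$ and $r$, and the GP results do not cover estimated hyperparameters.

---

# Supplementary Materials

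## S1 Proofs in Section 3.1

### S1.1 Proof of Lemma 1

By the chain rule, the function $(x,y)\mapsto(g_l-\mu_l)(x,G_{l-1}(x,y))$ has seminorm $|\cdot|_r$ at most $C$. It vanishes at $(x,f_1(x))$ for all $x\in\mathcal X_L$. Hence
$$|f_l(x)-\hat f_l(x)|\le C\,P(x;\mathcal X_L)+B'\,|f_{l-1}(x)-\hat f_{l-1}(x)|.$$
Iterating proves the first claim. The two-level fit requires only one such step. ∎

### S1.2 Proof of Proposition 1

Let $Q$ be the cube, fix $x_Q\in Q$, and put $z_Q=(x_Q,f(x_Q))$. Let $\pi_g\in\Pi$ be the Taylor polynomial of $g$ at $z_Q$. We first show that
$$\big|\Delta_x[g(\cdot,f)]-\lambda_x(\pi_g)\big|\le C(h^r+H^{r-1}h^s)\,|g|_r,\qquad x\in Q.\tag{S1}$$

Assume $|g|_r\le1$ and put $R=g-\pi_g$. Since $r>1$, Taylor's theorem gives $|\partial_yR(z)|\le C\|z-z_Q\|^{r-1}$.

Fix $x\in Q$, and let $p$ be the Taylor polynomial of $f$ at $x$ of degree less than $s$. At each point $x'$ used by $\Delta_x$, we have $|f(x')-p(x')|\le Ch^s$. Because $f$ is Lipschitz and $s\ge1$, the segment from $(x',f(x'))$ to $(x',p(x'))$ lies within $C(H+h)$ of $z_Q$. Therefore
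$$|R(x',f(x'))-R(x',p(x'))|\le C(H+h)^{r-1}h^s\le C(H^{r-1}h^s+h^r).$$

The polynomial $p$ has bounded derivatives of every positive order. Its graph over $\Omega$ stays within a bounded distance of $z_Q$. Thus $|R(\cdot,p)|_r\le C$, and (1) gives $|\Delta_x[R(\cdot,p)]|\le Ch^r$. Since the weights in $\Delta_x$ have bounded absolute sum, (S1) follows.

Now let $x\in A$. By Cramer's rule and the choice of $S$,
$$\lambda_x=\sum_{x'\in S}a_{x'}\lambda_{x'},\qquad |a_{x'}|\le2.$$
This is the barycentric spanner argument of Awerbuch and Kleinberg (2008). Put $\varphi=g(\cdot,f)$ and apply (S1) at $x$ and at the points of $S$. We obtain
$$|\Delta_x\varphi|\le2\sum_{x'\in S}|\Delta_{x'}\varphi|+C(h^r+H^{r-1}h^s)|g|_r.$$
Finally, $|\Delta_{x'}\varphi|\le C\max_{\mathcal X_0\cup S}|\varphi|$ for $x'\in S$, and $|\varphi(x)|\le|\Delta_x\varphi|+C\max_{\mathcal X_0}|\varphi|$. ∎

## S2 Proof of Theorem 1

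### S2.1 Upper Bounds

The function $f_L$ has a bounded Lipschitz constant, so one observation gives error at most $C$. We may therefore assume that $n$ exceeds a constant.

Use the construction of Section 3.4, with $h\asymp n^{-1/d}$. It makes at most $N/2+n+m\le N$ cheap runs and at most $m$ follow-up runs. Applying (1) to the design of Step 1 gives
$$\delta:=\|f_1-\hat f_1\|_\infty\le CN^{-s/d}.$$
By Lemma 1, it remains to bound $P(\cdot;\mathcal X_L)$. Define
$$\varepsilon(k)=C_1\big(h^r+k^{-(r-1)}h^s\big),$$
where $C_1$ is sufficiently large. Set $k_0=1$ if $m<M$, so that $k_0^d\asymp\bar m$ in all cases.

*Fixed plans.* Let $|g|_r\le1$, and let $g$ vanish on the graph of $f_1$ above $\mathcal X_L$. If $m<M$, then $|g(\cdot,f_1)|_s\le C$, and (1) gives $|g(x,f_1(x))|\le Ch^s$.

If $m\ge M$, apply Proposition 1 to $\hat f_1$ on each cube of Step 3. The functions $g(\cdot,f_1)$ and $g(\cdot,\hat f_1)$ differ by at most $\delta$, both at the design points and elsewhere. In either case,
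$$P(x;\mathcal X_L)\le C\delta+\varepsilon(k_0),\qquad x\in\Omega.\tag{S2}$$
This proves the bound for fixed plans, and for randomized plans when $q=\infty$.

*Randomized plans.* We use a leave-one-out count, in the manner of Haussler et al. (1994). Let $\xi_1,\dots,\xi_{n'}$ be the random points, where $n'=\lfloor n/2\rfloor$. Let $\xi_0$ be another independent uniform point, and put
$$P_i=P\big(\xi_i;\ \mathcal X_0\cup\{\xi_j:j\ne i\}\big),\qquad 0\le i\le n'.$$

Divide $\Omega$ into $k^d$ equal cubes. In each cube, take a spanning subset of the points $\xi_0,\dots,\xi_{n'}$ that it contains, computed from the true $f_1$. These subsets are used only in the proof.

By Proposition 1, $P_i\le\varepsilon(k)$ unless $\xi_i$ belongs to one of the subsets. At most $Mk^d$ indices are exceptional. Since the $P_i$ are exchangeable,
$$\Pr\{P_0>\varepsilon(k)\}\le\frac{Mk^d}{n'+1}\qquad\text{for every integer }k\ge1.\tag{S3}$$

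Adding design points cannot increase $P$. Together with (S2), this gives
$$P(\xi_0;\mathcal X_L)\le C\delta+Z,\qquad Z=\min\{P_0,\varepsilon(k_0)\}.$$
Let $k_j=2^jk_0$, and let $j_*$ be the first index with $k_j^d\ge n$. Since $s\ge1$, we have $\varepsilon(k_{j_*})\le Ch^r$. By (S3),
$$\begin{aligned}\mathbb EZ^q&\le\varepsilon(k_{j_*})^q+\sum_{j<j_*}\varepsilon(k_j)^q\Pr\{P_0>\varepsilon(k_{j+1})\}\\&\le Ch^{rq}+\frac{Ch^{sq}}{n}\sum_{j<j_*}k_j^{\,d-(r-1)q}.\end{aligned}$$

There are three cases.

- If $(r-1)q>d$, the sum is at most $C\bar m^{1-(r-1)q/d}$. This gives the third term in the theorem.
- If $(r-1)q<d$, the last expression is at most $Ch^{rq}+Ch^{(s+r-1)q}\le Ch^{rq}$.
- If $(r-1)q=d$, it is at most $Ch^{rq}+Ch^{(s+r-1)q}\log 2n$. The logarithm is absorbed when $s>1$.

Jensen's inequality gives $\mathbb E\|P(\cdot;\mathcal X_L)\|_q\le C\delta+(\mathbb EZ^q)^{1/q}$, which completes the upper bounds.

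### S2.2 Lower Bounds

The next lemma is a form of Bakhvalov's averaging method; see Novak (1988).

**Lemma S1.** *Consider simulators indexed by $\omega\in\{-1,1\}^J$, with $f_L=F+\sum_j\omega_j\varphi_j$. Suppose that the $\varphi_j$ have disjoint supports and $\|\varphi_j\|_q\ge a$. Suppose also that the output of each possible run depends on at most one sign, which the run is said to touch. If, for uniform $\omega$, a strategy touches at most $J/2$ signs in expectation, then its worst-case expected error is at least $aJ^{1/q}/2$.*

*Proof.* Fix the random choices of the strategy. Given $\omega$, reverse all untouched signs to obtain $\omega'$. By induction over the runs, the two simulators produce identical observations. Hence $\omega\mapsto\omega'$ is an involution.

If $u$ signs are untouched, the triangle inequality shows that the average of the two errors is at least
$$\Big\|\sum_{j\text{ untouched}}\omega_j\varphi_j\Big\|_q\ge aJ^{1/q}\,\frac uJ.$$
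Take expectations. ∎

Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[\frac14,\frac34]^d$. For a cube $Q$, let $\psi_Q$ be its rescaled copy. The *middle* of $Q$ is the corresponding copy of $[\frac14,\frac34]^d$. For nonoverlapping cubes of side $\eta\le1$, any signed sum of the functions $c\eta^a\psi_Q$ has seminorm $|\cdot|_a$ at most one.

In all four families below, $g_l(x,y)=y$ for $l<L$ and $g_L(x,y)=y+w(x,y)$ with $|w|_r\le1$. Assumption 2 therefore holds.

*Family 1.* Divide $\Omega$ into $J\asymp N$ equal cubes $Q_j$, with $J\ge2(N+2n)$. Take $w=0$ and $f_1=cJ^{-s/d}\sum_j\omega_j\psi_{Q_j}$. Lemma S1 gives the bound $cN^{-s/d}$.

*Family 2.* Use $J\asymp n$ cubes, with $J\ge4n$. Take $f_1=0$ and $w=cJ^{-r/d}\sum_j\omega_j\psi_{Q_j}(x)$. Only expensive runs touch signs, so the bound is $cn^{-r/d}$.

For the remaining families, let $J$ be the least $d$th power that is at least $4\bar m$. Divide $\Omega$ into cubes $Q_j$ of side $H=J^{-1/d}$. Let $\ell$ be the least positive integer with $J\ell^d\ge4n$. Divide the middle of each $Q_j$ into $\ell^d$ small cubes, of side $\eta=H/(2\ell)\asymp n^{-1/d}$.

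Choose $\zeta\in C_c^\infty(\mathbb R)$ equal to one on $[-1,1]$, and set
$$w(x,y)=cH^{r-1}\,y\,\zeta(y/H)\sum_j\omega_j\psi_{Q_j}(x).$$
Each summand is $cH^r$ times a fixed smooth function rescaled by $H$, and the supports are disjoint. Thus $|w|_r\le1$.

The function $f_1$ will be a sum of bumps $c\eta^s\psi_{Q'}$ over selected small cubes $Q'$, and will not depend on $\omega$. Since $0\le f_1\le\eta^s\le H$,
$$f_L=f_1+\sum_j\omega_j\varphi_j,\qquad\varphi_j=cH^{r-1}f_1\mathbf 1_{Q_j}.$$
A run touches a sign only if it is expensive and lies in the interior of a selected small cube.

*Family 3 (fixed plans).* At most $n\le J\ell^d/4$ small cubes contain a planned point in their interior. Hence at least $J/2$ of the cubes $Q_j$ have at least half of their small cubes empty. Keep only these $Q_j$ and their signs, and select all their empty small cubes.

Planned runs touch no sign. Follow-up runs touch at most $m\le J/4$ signs, which is at most half of those kept. For each retained cube, $\|\varphi_j\|_q\ge cH^{r-1}\eta^sH^{d/q}$. Lemma S1 gives
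$$\mathcal R^{\rm fix}\ge cH^{r-1}\eta^s\asymp n^{-s/d}\,\bar m^{-(r-1)/d}.$$

*Family 4 (randomized plans).* In each $Q_j$, select the one small cube whose interior has the least expected number of planned points. The expected number of touched signs is at most $n/\ell^d+m\le J/2$. Now $\|\varphi_j\|_q\ge cH^{r-1}\eta^{s+d/q}$, so
$$\mathcal R^{\rm ran}\ge cH^{r-1}\eta^s(J\eta^d)^{1/q}\asymp n^{-s/d}\,\bar m^{-(r-1)/d}(\bar m/n)^{1/q}.$$

The maximum of three lower bounds is at least one third of their sum. In Families 2–4, the functions $f_1,\dots,f_{L-1}$ do not depend on $\omega$, so revealing them does not affect the bounds. ∎

## S3 Proofs in Section 3.3

### S3.1 Proof of Corollary 1

For the upper bounds, choose $L\ge2$ with $t_L\le\epsilon/2$ and $t_L\asymp\epsilon$. Use the construction of Section 3.4, with $m=0$ for planned designs and $m=n$ for sequential designs. When $m=0$, the cheap runs are planned as well.

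Let $a$ equal $s$, $\min\{r,s+d/q\}$, or $r$ in the three respective cases. Theorem 1 gives error at most $\epsilon/2$ for $f_L$ with $n\asymp\epsilon^{-d/a}$ and $N\asymp n+\epsilon^{-d/s}$. In the boundary case, $n$ acquires a logarithmic factor. The cost is at most $C(N+n\epsilon^{-\gamma})$.

For the lower bounds, Family 1 with identity links at all levels requires order $\epsilon^{-d/s}$ runs, each costing at least one.

For Families 2–4, take $m=0$ in the last two, and choose the largest $n$ for which the proved lower bound exceeds $\epsilon$. In each family, $\|f_L-f_1\|_q$ is at most a constant times that bound. Hence it is at most $C_2\epsilon$.

Place the link $y+w$ at the largest level $L$ with $t_{L-1}\ge C_2\epsilon$, and use identity links at every other level. Then $f(0,\cdot)=f_L$ and the bias condition holds. Only runs at levels $L$ and above touch signs. More than $n$ of them must be affordable, and each costs at least $c\epsilon^{-\gamma}$. Family 2 applies to all strategies, Family 3 to fixed designs, and Family 4 to randomized designs. ∎

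### S3.2 Proof of Corollary 2

Constants may now depend on $L$. Let $r_j=\min_l r_l$.

*Planned designs.* The chain rule gives $|f_L|_{r_j}\le C$, so interpolation attains $Cn_L^{-r_j/d}$. If $j=L$, Family 2 gives the matching lower bound.

If $j<L$, use Family 4 with $m=0$, $s=r_j$, and $r=r_L$. Its construction does not require $s<r$. When $j>1$, introduce its sum of bumps $\beta(x)$ through $f_1=0$ and $g_j(x,y)=y+\beta(x)$.

*Sequential designs.* At most $2n_l$ runs are made at levels $l$ and above. Family 2 placed at level $l$, or Family 1 when $l=1$, gives the lower bound $cn_l^{-r_l/d}$.

For the upper bound, start with Step 1 using $n_1/2$ points. Suppose that $\hat f_{l-1}$ has a bounded Lipschitz constant and uniform error $\delta_{l-1}$. Apply Steps 2–4 to levels $l-1$ and $l$, with $s=1$, $r=r_l$, at most $n_l/4$ space-filling points, and at most $n_l/4$ follow-up points. If $n_l$ is below a constant, a single point suffices.

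The argument for (S2), followed by Lemma 1, gives $\delta_l\le C(\delta_{l-1}+n_l^{-r_l/d})$. The predictor $\hat f_l$ again has a bounded Lipschitz constant. Level $l$ is run only at the points chosen for levels $l$ and $l+1$, so the budgets are respected. ∎

## S4 Proof of Theorem 2

We use three standard facts. First, the posterior standard deviation is
$$\sigma(z)=\sup\{|g(z)|:\ \|g\|_{\mathcal N_K}\le1,\ g=0\text{ at the observed points}\}.\tag{S4}$$
Equivalently, it is the distance from $K(\cdot,z)$ to the span of the observed kernel sections.

Second, the isotropic Matérn RKHS of smoothness $a$ on $\mathbb R^{d'}$ is the Sobolev space $H^{a+d'/2}$, with an equivalent norm (Wendland, 2004, Chapter 10). For non-integer $a$, Sobolev embedding gives $|g|_a\le C\|g\|_{\mathcal N_K}$.

Third, a fixed smooth bump rescaled to width $\rho\le1$ has norm at most $C\rho^{-a}$ in that space. By (S4),
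$$\sigma(z)\ge c\min\{\rho,1\}^a\quad\text{if every observed point is at distance at least }\rho\text{ from }z.\tag{S5}$$

Put $\Phi(x)=K(\cdot,(x,f_1(x)))$. Let $V_0$ be the span of these vectors over the initial design, if there is one, and let $V_i=V_0+\operatorname{span}\{\Phi(x_1),\dots,\Phi(x_i)\}$.

By (S4) and Assumption 3, each $\sigma_i$ is $C_K$-Lipschitz in $y$. Whenever $e_{i-1}\ge4C_K\delta$, it follows that
$$\operatorname{dist}(\Phi(x_i),V_{i-1})\ge e_{i-1}-2C_K\delta\ge e_{i-1}/2.\tag{S6}$$

**Lemma S2.** *Let $\epsilon>0$ with $\epsilon\ge4C_K\delta$, and let $A\subseteq\Omega$. Suppose that a subspace $U$ of dimension at most $M$ satisfies $\operatorname{dist}(\Phi(x),V_0+U)\le\epsilon/8$ for all $x\in A$. Then at most $4M$ steps have both $x_i\in A$ and $\epsilon<e_{i-1}\le2\epsilon$.*

*Proof.* Let $i_1<\cdots<i_k$ be such steps. Project $\Phi(x_{i_j})$ and $U$ onto the orthogonal complement of $V_{i_1-1}$, obtaining $v_j$ and $U'$. Then $\|v_j\|\le2\epsilon$ and $\operatorname{dist}(v_j,U')\le\epsilon/8$.

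By (S6), each $v_j$ is at distance at least $\epsilon/2$ from the span of its predecessors. The parallelepiped that they span has volume at least $(\epsilon/2)^k$.

Let $D$ multiply vectors in $U'$ by $1/16$ and fix the orthogonal complement of $U'$. This map reduces $k$-dimensional volumes by a factor of at most $16^M$. Also, $\|Dv_j\|\le\epsilon/4$. Hadamard's inequality yields $16^{-M}(\epsilon/2)^k\le(\epsilon/4)^k$, so $k\le4M$. ∎

*Part (a).* Consider a ball of radius $\rho$ centered at a point $z_0$ of the graph. Let $U$ be spanned by the representers of the derivatives at $z_0$ of order less than $r$, including order zero. Taylor's theorem gives $\operatorname{dist}(\Phi(x),U)\le C\rho^r$ whenever $(x,f_1(x))$ lies in the ball.

Apply Lemma S2 at each threshold $2^j\epsilon<1$. Since $e_0\le1$, the number of steps with $e_{i-1}>\epsilon$ is at most
$$4M\sum_{j\ge0:\ 2^j\epsilon<1}\mathcal C\big(c(2^j\epsilon)^{1/r}\big).\tag{S7}$$

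We claim that
$$\mathcal C(\rho')\le12(\rho/\rho')\,\mathcal C(\rho),\qquad 0<\rho\le\rho'\le1.$$
This is immediate if $\rho'<6\rho$. Otherwise take a maximal $\rho'$-separated subset of the graph, which has at least $\mathcal C(\rho')$ points. The graph is connected and has diameter at least one. Around each chosen point it therefore contains points at distances $0,3\rho,6\rho,\dots$, up to $\rho'/4$. There are at least $\rho'/(12\rho)$ of these for each center, and all are at least $3\rho$ apart. This proves the claim.

The sum (S7) is thus dominated by a geometric series. A volume comparison gives $\mathcal C(c\rho)\le C\,\mathcal C(\rho)$, and the upper bound follows.

For the converse, (S5) shows that every point of the graph lies within $C\epsilon^{1/r}$ of an observed point. The design therefore has at least $\mathcal C(C\epsilon^{1/r})\ge c\,\mathcal C(\epsilon^{1/r})$ points.

*Part (b).* By (1) and (S4), $e_0\le Ch^s$. For a cube $Q$ of side $H$, let $U$ be spanned by the same derivative representers at $z_Q$. Inequality (S1) and Assumption 3 give
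$$\operatorname{dist}(\Phi(x),V_0+U)\le C(h^r+H^{r-1}h^s),\qquad x\in Q.$$

Suppose that $C(\delta+h^r)\le\epsilon<e_0$, with $C$ sufficiently large. Lemma S2 then applies on a partition into at most $C(h^s/\epsilon)^{d/(r-1)}$ cubes. Summing over the thresholds $2^j\epsilon<e_0$ shows that at most $C(h^s/\epsilon)^{d/(r-1)}$ steps have $e_{i-1}>\epsilon$. Solving for $\epsilon$ proves the bound. ∎

## S5 Proofs in Section 5

### S5.1 Proof of Proposition 2

Write $s_1=\min\{s,1\}$ and $H=\min\{\kappa h,1\}$. We may assume that $\kappa$ exceeds any fixed constant.

The increments of $f_1$ have standard deviation at most $C\|x-x'\|^{s_1}$. Those of its derivatives of order $\lfloor s\rfloor$ have standard deviation at most $C\|x-x'\|^{s-\lfloor s\rfloor}$. Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor, 2007, Chapters 1 and 2) therefore give, for $|\beta|=\lfloor s\rfloor$ and $u>0$,
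$$\Pr\{\operatorname{osc}_Qf_1>uH^{s_1}\}+\Pr\{\operatorname{osc}_Q\partial^\beta f_1>uH^{s-\lfloor s\rfloor}\}\le Ce^{-cu^2}.\tag{S8}$$

If $\kappa h\ge1$, use the bound $P\le C(1+\operatorname{osc}_\Omega f_1)$. By (S8), with the required probability this is at most $C\kappa\le C\kappa^{1+r}h^{rs_1}$. From now on, let $H=\kappa h<1$.

*Rescaling the graph.* Fix a set in the unit cube that is unisolvent for polynomials of degree at most $\lfloor s\rfloor$. Call its rescaled copy in $Q$ the *nodes*, and let $p$ be the polynomial interpolant of $f_1$ there. The nodes need not be design points. With $x_Q$ the lower corner of $Q$, put
$$u(x)=\frac{x-x_Q}{H},\qquad v(x)=\frac{f_1(x)-p(x)}{\kappa H^s}.$$

Let $E$ be the event that $\sup_Q|v|\le1$ and that the graph over $Q$ has diameter at most $C\kappa H^{s_1}$. The interpolation operator has norm independent of $Q$. Taylor's theorem and (S8) give $\Pr(E^c)\le Ce^{-c\kappa^2}$.

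*One polynomial.* Let $\mathcal P$ be the space of polynomials in $(u,v)$ of degree at most $k=\lceil r\rceil\lceil s\rceil$, with the supremum norm on $[0,1]^d\times[-1,1]$. Put $\tau=\kappa^{-k(2+s)}$, and fix $\pi\in\mathcal P$ of norm one.

Its gradient is bounded by a constant. Hence $Q$ has a subcube of side $cH$ on which $\max_{|v|\le1}|\pi(u(x),v)|\ge1/2$. For large $\kappa$, this subcube contains at least $c\kappa$ design points at distance at least $h$ from each other and from the nodes. To find them, take the design points nearest to an interior grid of spacing $4h$, and discard the boundedly many that are close to a node.

Reveal $f_1$ first at the nodes, which determines $p$, and then at these design points one at a time. By (S5), each new value has conditional standard deviation at least $ch^s$. Each $v(x_i)$ thus has conditional density at most $C\kappa^{1+s}$.

The Remez inequality implies that a univariate polynomial of degree at most $k$, with maximum modulus at least $1/2$ on $[-1,1]$, has modulus at most $2\tau$ on a subset of $[-1,1]$ of length at most $C\tau^{1/k}$. Consequently,
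$$\Pr\big\{|v(x_i)|\le1,\ |\pi(u(x_i),v(x_i))|\le2\tau\ \big|\ \text{earlier values}\big\}\le C/\kappa.$$
Multiplying these bounds gives
$$\Pr\Big(E\cap\Big\{\max_{x\in\mathcal X\cap Q}|\pi(u(x),v(x))|\le2\tau\Big\}\Big)\le(C/\kappa)^{c\kappa}.$$

*All polynomials.* The unit sphere of $\mathcal P$ has a $\tau$-net of size at most $(3/\tau)^{\dim\mathcal P}\le C\kappa^C$. Take a union bound over the net. Outside an event of probability $Ce^{-\kappa}$, the event $E$ holds and
$$\|\pi\|\le\tau^{-1}\max_{x\in\mathcal X\cap Q}|\pi(u(x),v(x))|\qquad\text{for every }\pi\in\mathcal P.\tag{S9}$$

*Conclusion.* Let $|g|_r\le1$, and let $g$ vanish on the graph above $\mathcal X$. Let $\pi_g$ be its Taylor polynomial at a point of the graph over $Q$. On that part of the graph, $|g-\pi_g|\le C(\kappa H^{s_1})^r$.

The polynomial
$$\pi(u,v)=\pi_g\big(x_Q+Hu,\ p(x_Q+Hu)+\kappa H^sv\big)$$
belongs to $\mathcal P$. Applying (S9) to it gives
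$$\sup_{x\in Q}|g(x,f_1(x))|\le C\tau^{-1}(\kappa H^{s_1})^r\le C\kappa^bh^{rs_1},\qquad b=k(2+s)+2r.$$
This proves the tail bound.

For the almost sure statement, take $\kappa=3\log n$ and cover $\Omega$ by at most $Cn$ such cubes. The failure probabilities are $O(n^{-2})$, so the Borel–Cantelli lemma applies. ∎

### S5.2 Proof of Theorem 3(a)

*Upper bound.* Condition on $f_1$. The posterior mean $\mu_2$ is a conditional expectation of $g_2$. Jensen's inequality and $r>1$ give
$$\mathbb E\big[\{\mu_2(z)-\mu_2(z')\}^2\mid f_1\big]\le C\|z-z'\|^2$$
for any $z,z'$ determined by $f_1$. By (S4), the posterior standard deviation of $g_2$ at $(x,f_1(x))$ is at most $CP(x;\mathcal X_2)$. Thus
$$\mathbb E\{f_2(x)-\hat f_2(x)\}^2\le C\,\mathbb EP(x;\mathcal X_2)^2+C\,\mathbb E\{f_1(x)-\hat f_1(x)\}^2.$$
Integrating the tail in Proposition 2 bounds the first term by $Cn^{-2r/d}$. Equations (1) and (S4) bound the second by $CN^{-2s/d}$.

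*Lower bound.* Giving the strategy extra information cannot increase its optimal Bayes risk. Also, a GP observed at sequentially chosen locations has the usual Gaussian posterior for the realized locations.

First reveal all of $f_1$. At least half of $\Omega$ is at distance at least $cn^{-1/d}$ from the expensive runs. By (S5), the integrated posterior variance is at least $cn^{-2r/d}$.

Next reveal $g_2$ instead, and let every run return $f_1$. There are at most $2N$ runs. On at least half of $\Omega$, the posterior standard deviation of $f_1(x)$ is therefore at least $v_0=cN^{-s/d}$.

Choose a constant $y_0$ with $\Pr\{|f_1(x)|>y_0\}\le1/8$. Let $A$ be the event that $\partial_yg_2\ge1$ on $\Omega\times[-y_0,y_0]$. It is independent of $f_1$. It has positive probability, because the support of $g_2$ among continuously differentiable functions on this box contains every RKHS function, including one equal to $2y$ there.

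On $A$, the values $y\in[-y_0,y_0]$ with $|g_2(x,y)-\hat f_2(x)|\le v_0/8$ form a set of length at most $v_0/4$. This set has posterior probability at most $1/8$ wherever the posterior standard deviation is at least $v_0$. For an independent uniform $x$, it follows that
$$\Pr\{|f_2(x)-\hat f_2(x)|>v_0/8\mid A\}\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14.$$
The mean squared error is thus at least $cN^{-2s/d}$. ∎

### S5.3 Proof of Theorem 3(b)

The space-filling bound follows from Proposition 2 and (S4).

For $s<1$, the increments of $f_1$ have variance of order $\|x-x'\|^{2s}$. Its graph then has Hausdorff dimension $d+1-s$ almost surely (Adler, 1981, Chapter 8). The paths are Hölder of every order below $s$, which gives the same upper bound on the box dimension. Hence $\mathcal C(\rho)=\rho^{-(d+1-s)+o(1)}$, and Theorem 2(a) gives the sequential rate.

It remains to prove the lower bound. By conditioning, we may take the design to be deterministic. We first bound the distribution of the location of the maximum by averaging over translations; compare Molchan (1999).

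Extend $f_1$ as a stationary process on $\mathbb R^d$. Its law has full support in the continuous functions on $[-1,2]^d$. With some probability $p_0>0$, its maximum over this cube is therefore attained at a point $x^*\in\Omega$.

Let $A\subseteq\Omega$ be a closed cube. On this event, for every $w\in x^*-A\subseteq[-1,1]^d$, the translate $f_1(\cdot+w)$ attains its maximum over $\Omega$ in $A$. Stationarity and Fubini's theorem give
$$\Pr\Big\{\max_Af_1=\max_\Omega f_1\Big\}\ge2^{-d}p_0\operatorname{vol}(A).\tag{S10}$$

Divide $\Omega$ into $J\asymp n$ equal cubes, with $J\ge2n$. At least $n$ of these cubes $Q_j$ have no design point in their interior. Let $A_j$ be the middle of such a cube, put $\rho=n^{-s/d}(\log n)^{-1/2}$, and define
$$E_j=\Big\{\max_{A_j}f_1=\max_\Omega f_1\Big\},\qquad F_j=\Big\{\max_{A_j}f_1\ge\rho+\max_{\Omega\setminus\operatorname{int}Q_j}f_1\Big\}.$$
By (S10), $\Pr(E_j)\ge c/n$. Adding $\rho\psi_{Q_j}$ to a path in $E_j$ produces a path in $F_j$. This shift has RKHS norm $a_j\le C(\log n)^{-1/2}$.

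By the Cameron–Martin formula, there is a variable $Z_j\sim N(0,a_j^2)$ such that, for every $u>0$,
$$\Pr(F_j)\ge\mathbb E\big[\mathbf 1_{E_j}e^{-Z_j-a_j^2/2}\big]\ge e^{-u-a_j^2/2}\big\{\Pr(E_j)-e^{-u^2/(2a_j^2)}\big\}.$$
A sufficiently large constant $u$ gives $\Pr(F_j)\ge c/n$.

The events $F_j$ are disjoint, so their union has probability at least $c$. On this union, the highest point of the graph lies at least $\rho$ above every observed point. By (S5), the posterior standard deviation of $g_2$ there is at least $c\rho^r$. ∎
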